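# A DIMENSION FORMULA FOR STABLE SOLVABILITY AND HAUSDORFF CONTINUITY IN CONVEX STRONG VECTOR QUASIEQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong vector quasiequilibrium problems of the Minty and Stampacchia types on a compact subset of $\mathbb R^n$, ordered by a pointed closed convex cone with nonempty interior in $\mathbb R^m$. The constraint mapping $K$ and the auxiliary mapping $T$ are fixed, continuous and compact-valued, and $K$ has convex values. The equilibrium function varies among the continuous functions that are cone-convex on $\mathbb R^n$ in the last argument. We ask for which $K$, $T$ and $m$ some solvable problem satisfies the gap function hypothesis of Anh and Hung, however it is parametrized. This happens exactly when an explicit index, built from covering dimensions, is nonnegative. Otherwise an open dense set of problems has no solution. The index also bounds the dimension of the generic solution set (of solution pairs, in the Stampacchia case), and the bound is sharp. Applications to quasivariational inequalities with single-valued operators are given.

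*2020 Mathematics Subject Classification.* Primary: 90C31; Secondary: 49J53, 54F45.

*Key words and phrases.* Strong vector quasiequilibrium problems, gap functions, Hausdorff continuity, stable solvability, covering dimension, quasivariational inequalities.

## 1. Introduction

The equilibrium problem of Blum and Oettli [3] is a common model for optimization problems, variational inequalities and games. Its strong vector version asks for one point that satisfies several criteria simultaneously, so existence is delicate. Long, Huang and Teo [11] obtained solutions by a fixed point argument under generalized convexity conditions and discussed their stability. Uderzo [15] derived existence and error bounds from slope conditions. The stability of the related ideal Nash equilibria was recently investigated in [5].

Gap functions give another approach to stability. Zhao [17] and Kien [10] related lower semicontinuity of optimal sets to a uniform lower bound for a gap function, and Zhong and Huang [18] treated weak vector quasiequilibrium problems. Anh and Hung [2] considered two strong problems, (QEP₁) of the Minty type and (QEP₂) of the Stampacchia type. Assuming that all nearby problems are solvable, they proved that Hausdorff continuity of the solution mappings is equivalent to hypotheses $(H_p)$ and $(H_h)$ on two gap functions.

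Both the solvability assumption and these hypotheses concern a chosen parametrization. This suggests the following question.

*For which mappings $K$ and $T$, and for how many criteria, does there exist a solvable problem at which $(H_p)$ or $(H_h)$ holds for every parametrization of the equilibrium function?*

We answer it for finite-dimensional cone-convex problems with fixed continuous $K$ and $T$. To each candidate solution of (QEPᵢ) we attach a number $\kappa_i$, which counts the equations that one criterion imposes there. For (QEP₂), it is the dimension of the largest subspace in the tangent cone to $K(x)$ at $x$. For (QEP₁), this dimension is multiplied by the cardinality of $T(x)$, and it becomes infinite if $T$ acquires new values in tangential directions. With $m$ criteria, put
$$\delta_i=\sup_{j\ge0}\big(\dim\{\kappa_i\le j\}-mj\big).$$
We prove that the required problem exists if and only if $\delta_i\ge0$. More generally, $\delta_i$ is the sharp generic upper bound for the dimension of the solution set, where solutions of (QEP₂) are counted as pairs $(x,t)$.

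Counting equations is classical for smooth data, and Sard-type theorems are available for tame set-valued mappings [9]. A necessary dimension condition for $C^0$ transversality of two maps appears in [13]. Here no stratification is available, since the values of $K$ are arbitrary compact convex sets of varying dimension. We use instead the method of selections avoiding a set, developed by Michael [12], Uspenskij [16], and Gutev and Valov [7]. To our knowledge, neither the formula nor the resulting necessary and sufficient condition on $(K,T,m)$ has appeared before.

Sect. 2 gives the setting and the tools. In Sect. 3 we define the indices and identify $m\kappa_i$ as a codimension. The main theorems are proved in Sect. 4, and Sect. 5 treats fixed constraints and quasivariational inequalities.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball of the space at hand and $\mathbb B^j$ for that of $\mathbb R^j$. The space $\mathcal L$ of $m\times n$ matrices carries the operator norm. For compact $G$, the space $\mathcal C(G,W)$ of continuous maps carries the supremum norm.

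The following assumptions hold throughout.

- $A\subset\mathbb R^n$ is compact and $B$ is a compact metric space.
- $K:A\rightrightarrows A$ and $T:A\rightrightarrows B$ are continuous with nonempty compact values, and $K$ has convex values. The compact set $E=\{x\in A:x\in K(x)\}$ is nonempty.
- $C\subset\mathbb R^m$, $m\ge1$, is a pointed closed convex cone with nonempty interior.

Taking a suitably scaled basis from the dual cone as coordinates, we may assume that
$$C\subset\mathbb R^m_+,\qquad e+\beta\mathbb B\subset C,\qquad\text{where } e=(1,\dots,1),\ \beta>0.$$

Let $\mathcal F$ be the set of continuous $f:A\times B\times\mathbb R^n\to\mathbb R^m$ such that $f(x,t,x)=0$ and $f(x,t,\cdot)$ is $C$-convex, that is,
$$sf(x,t,y)+(1-s)f(x,t,y')-f(x,t,sy+(1-s)y')\in C\qquad(0\le s\le1).$$
With uniform convergence on compact sets, $\mathcal F$ is completely metrizable. For $f\in\mathcal F$, the problems of [2] read as follows.

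**(QEP₁)** Find $x\in K(x)$ with $f(x,t,y)\in C$ for all $y\in K(x)$ and $t\in T(y)$.

**(QEP₂)** Find $x\in K(x)$ and $t\in T(x)$ with $f(x,t,y)\in C$ for all $y\in K(x)$.

The unknowns range over the compact sets
$$G_1=E,\qquad G_2=\{(x,t):x\in E,\ t\in T(x)\}.$$
Let $\Omega_i(f)\subset G_i$ be the set of solutions, and $S_i(f)\subset E$ the set of their $x$-components. We call $f$ *solvable* for (QEPᵢ) if $S_i(f)\ne\emptyset$.

With $\xi_e(v)=\min\{s:v\in se-C\}$, the gap functions of [2] are
$$p(x,f)=\max_{y\in K(x)}\max_{t\in T(y)}\xi_e(-f(x,t,y)),\qquad h(x,f)=\min_{t\in T(x)}\max_{y\in K(x)}\xi_e(-f(x,t,y)).$$
Put $g_1=p$ and $g_2=h$. On $E\times\mathcal F$, the function $g_i$ is nonnegative, vanishes exactly when $x\in S_i(f)$, and is continuous by Berge's maximum theorem; compare [2, Theorems 3.2 and 3.3].

A *family through $f_0$* is a continuous map $\gamma\mapsto f_\gamma$ from a metric space $\Gamma$ into $\mathcal F$, with $f_{\gamma_0}=f_0$. The hypotheses $(H_p(\gamma_0))$ and $(H_h(\gamma_0))$ are the cases $i=1,2$ of the following condition, in which $d(x,\emptyset)=\infty$.

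$(H_i)$: For every $\varepsilon>0$ there are $\rho>0$ and a neighborhood of $\gamma_0$ on which $g_i(x,f_\gamma)\ge\rho$ whenever $x\in E$ and $d(x,S_i(f_\gamma))\ge\varepsilon$.

Let $\mathcal F^1$ consist of those $f\in\mathcal F$ for which $D_yf$ exists and is jointly continuous. For such $f$, put $f'(x,t)=D_yf(x,t,x)$.

**Lemma 2.1.**

(i) *$\Omega_i$ and $S_i$ have closed graphs. Hence $S_i$ is upper semicontinuous and the solvable functions form a closed set.*

(ii) *$(H_i)$ holds if and only if $\gamma\mapsto S_i(f_\gamma)$ is lower semicontinuous at $\gamma_0$.*

(iii) *$\mathcal F^1$ is dense in $\mathcal F$, and every $f\in\mathcal F^1$ satisfies*
$$f(x,t,y)-f'(x,t)(y-x)\in C.\tag{1}$$

**Proof.** (i) By lower semicontinuity of $K$ and $T$, each test point of a limit problem is a limit of test points of the approximating problems. The closedness of $C$ and the compactness of $G_i$ give the assertions.

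(ii) This is the pointwise form of [2, Theorem 4.2]. If lower semicontinuity fails, there are $x_0\in S_i(f_0)$, $\varepsilon>0$ and $\gamma_k\to\gamma_0$ with $d(x_0,S_i(f_{\gamma_k}))\ge\varepsilon$. Since $g_i(x_0,f_{\gamma_k})\to0$, $(H_i)$ fails. Conversely, if $(H_i)$ fails, there are $\varepsilon>0$, $x_k\in E$ and $\gamma_k\to\gamma_0$ with $d(x_k,S_i(f_{\gamma_k}))\ge\varepsilon$ and $g_i(x_k,f_{\gamma_k})\to0$. A cluster point of $(x_k)$ lies in $S_i(f_0)$ and violates lower semicontinuity.

(iii) For mollifiers $\varrho_k$, the functions $\int[f(x,t,y-u)-f(x,t,x-u)]\varrho_k(u)\,du$ belong to $\mathcal F^1$ and tend to $f$. To get (1), let $s\downarrow0$ in $f(x,t,y)-s^{-1}f(x,t,x+s(y-x))\in C$. □

Below, $\dim$ is the covering dimension, with $\dim\emptyset=-1$. We use these known results.

**Lemma 2.2.** *In (i)–(iii), all spaces are separable and metrizable.*

(i) ([8]) *A countable union of closed subsets of dimension at most $j$ has dimension at most $j$.*

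(ii) ([8]) *For $j\ge0$, $\dim M\le j$ if and only if $M$ has a countable base whose members have boundaries of dimension at most $j-1$. If $M\subset G$ and $\dim M\le0$, every point of $G$ has arbitrarily small open neighborhoods whose boundaries miss $M$.*

(iii) ([8, Ch. VI]) *A compact space $Q$ has $\dim Q\ge r$ if and only if some $\phi\in\mathcal C(Q,\mathbb R^r)$ has a stable zero, meaning that all maps sufficiently close to $\phi$ vanish somewhere.*

(iv) (Cellina [4]) *If $Q$ is compact metric and $\Psi:Q\rightrightarrows\mathbb B^j$ has closed graph and nonempty convex values, every neighborhood of its graph contains the graph of a continuous map $Q\to\mathbb B^j$.*

(v) (Fort [6]) *An upper semicontinuous mapping from a completely metrizable space to a metric space, with nonempty compact values, is continuous at every point of a residual set.*

The next notion reduces questions of dimension to questions of solvability.

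**Definition 2.3.** Let $\mathcal X$ be completely metrizable, $G$ compact metric, and $\Omega:\mathcal X\rightrightarrows G$ a mapping with closed graph. For an integer $r\ge0$, we call $\Omega$ *$r$-persistent* if the closed set
$$\mathcal H_r(\Omega)=\{(f,\phi)\in\mathcal X\times\mathcal C(G,\mathbb R^r):0\in\phi(\Omega(f))\}$$
has nonempty interior. Thus $0$-persistence means that $\Omega$ has nonempty values on a nonempty open set.

**Lemma 2.4.** *If $\Omega$ is $r$-persistent, then $\dim\Omega(f)\ge r$ on a nonempty open set. Otherwise $\dim\Omega(f)<r$ on a dense $G_\delta$ set.*

**Proof.** By Tietze's theorem, maps $\Omega(f)\to\mathbb R^r$ extend to $G$ without increase of norm. So if $(f,\phi)$ is interior to $\mathcal H_r(\Omega)$, then $\phi|_{\Omega(f)}$ has a stable zero, and Lemma 2.2(iii) applies.

If the interior is empty, take a countable base $(\mathcal B_k)$ of nonempty open sets of $\mathcal C(G,\mathbb R^r)$. The projection of $(\mathcal X\times\mathcal B_k)\setminus\mathcal H_r(\Omega)$ to $\mathcal X$ is open and dense. For $f$ in all these projections, the maps without zeros on $\Omega(f)$ are dense. Hence no map $\Omega(f)\to\mathbb R^r$ has a stable zero. □

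## 3. Dimension indices for (QEP₁) and (QEP₂)

For $x\in E$, put
$$N(x)=\{a\in\mathbb R^n:\langle a,y-x\rangle\ge0\ \ \forall y\in K(x)\},\qquad V(x)=N(x)^\perp,\qquad \ell(x)=\dim V(x).$$
Then $V(x)$ is the largest subspace in the tangent cone $\operatorname{cl}\,\mathbb R_+(K(x)-x)$. The point $x$ is a *vertex* of $K(x)$ if $\ell(x)=0$.

A sufficiently large multiple $a$ of a relative interior point of $N(x)$ satisfies $a+(\mathbb B\cap V(x)^\perp)\subset N(x)$. For this $a$,
$$\langle a,v\rangle\ge d(v,V(x))\qquad\text{for all }v\in K(x)-x.\tag{2}$$

We say that $T$ is *tangentially stationary* at $x\in E$ if there is $\eta\in(0,1]$ such that
$$y\in K(x),\quad |y-x|<\eta,\quad d(y-x,V(x))<\eta|y-x|\quad\Longrightarrow\quad T(y)\subset T(x).\tag{3}$$
This is automatic at a vertex.

**Definition 3.1.** With the convention $0\cdot\infty=0$, let
$$\kappa_1(x)=\begin{cases}\ell(x)\cdot\#T(x)&\text{if $T$ is tangentially stationary at }x,\\ \infty&\text{otherwise,}\end{cases}\qquad\quad\kappa_2(x,t)=\ell(x).$$
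The *dimension index* of (QEPᵢ) is
$$\delta_i=\sup_{j=0,1,\dots}\big(\dim\{z\in G_i:\kappa_i(z)\le j\}-mj\big)\in\{-1,0,1,\dots,\infty\}.$$

**Example 3.1.** Let $A=\mathbb B^d\times[0,1]^s$ with $d\ge2$ and $s\ge0$, and let $K(u,v)=\mathbb B^d\times\{v\}$. Then $\ell=d-1$ where $|u|=1$, and $\ell=d$ elsewhere. The indices are given below, with negative entries to be read as $-1$.

| $T(u,v)$ | $\delta_1$ | $\delta_2$ |
|---|---|---|
| a fixed set of $k$ points | $s-(mk-1)(d-1)$ | $s-(m-1)(d-1)$ |
| $[0,1]^q$, $q\ge1$ | $-1$ | $s+q-(m-1)(d-1)$ |
| $\{u\}$ | $-1$ | $s-(m-1)(d-1)$ |

Thus $T$ adds equations to the Minty problem and unknowns to the Stampacchia problem.

For a nonempty closed convex set $D$ in a Banach space $W$, let $\operatorname{codim}D$ be the least dimension of a finite-dimensional subspace $Y$ with $\operatorname{int}(D+Y)\ne\emptyset$. It is $\infty$ if no such $Y$ exists. The sets $D+k(Y\cap\mathbb B)$, $k\in\mathbb N$, are closed and cover $D+Y$. Hence, using Baire's theorem:

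- $\operatorname{codim}D\le j$ if and only if $D+J\mathbb B^j$ contains a ball for some linear $J:\mathbb R^j\to W$;
- $D+Y$ is meagre whenever $\dim Y<\operatorname{codim}D$.

Moreover, in $W\times\mathbb R^r$,
$$\operatorname{codim}(D\times\{0\})=\operatorname{codim}D+r.\tag{4}$$
Indeed, if $(D\times\{0\})+Y'$ has interior, then $Y'$ projects onto $\mathbb R^r$. The slices of this sum parallel to $W$ are translates of $D+Y$, where $Y=Y'\cap W$ has dimension $\dim Y'-r$. This proves "$\ge$", and the choice $Y'=Y\times\mathbb R^r$ proves "$\le$".

We now measure the set of linear perturbations that turn a given point into a solution. Let $W_1=\mathcal C(B,\mathcal L)$ and $W_2=\mathcal L$. For $f\in\mathcal F^1$ and $0<\eta\le\infty$, put $K_\eta(x)=\{y\in K(x):|y-x|<\eta\}$ and
$$\Sigma_1^{f,\eta}(x)=\{L\in W_1:f(x,t,y)+L(t)(y-x)\in C\ \ \forall y\in K_\eta(x),\ \forall t\in T(y)\},$$
$$\Sigma_2^{f,\eta}(x,t)=\{L\in W_2:f(x,t,y)+L(y-x)\in C\ \ \forall y\in K_\eta(x)\}.$$
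These mappings $G_i\rightrightarrows W_i$ have convex values, which are nonempty by (1). Their graphs are closed, as in Lemma 2.1(i).

**Theorem 3.2.** *For all $z\in G_i$, $f\in\mathcal F^1$ and $0<\eta\le\infty$,*
$$\operatorname{codim}\Sigma_i^{f,\eta}(z)\ge m\kappa_i(z).$$
*Equality holds if $f=0$ and $\eta$ is sufficiently small, depending on $z$.*

**Proof.** The case $i=2$ at $(x,t)$ is the case $i=1$ with $B=\{t\}$. So let $i=1$, and write $\Sigma=\Sigma_1^{f,\eta}(x)$ and $V=V(x)$.

*Step 1: first-order equations.* Let $L\in\Sigma$, $t\in T(x)$ and $y\in K(x)$. For $y_k=x+(y-x)/k$, choose $t_k\in T(y_k)$ with $t_k\to t$. Multiplying the defining inclusion at $(y_k,t_k)$ by $k$ and passing to the limit gives $(f'(x,t)+L(t))(y-x)\in C$. This matrix therefore maps the tangent cone into $C$. Since $C$ is pointed,
$$L(t)|_V=-f'(x,t)|_V\qquad(L\in\Sigma,\ t\in T(x)).\tag{5}$$

For distinct $t^1,\dots,t^q\in T(x)$, the linear map $L\mapsto(L(t^1)|_V,\dots,L(t^q)|_V)$ sends $W_1$ onto a space of dimension $mq\ell(x)$. By (5), it is constant on $\Sigma$. If $\Sigma+Y$ has interior, the restriction of this map to $Y$ must be onto. Thus $\operatorname{codim}\Sigma\ge mq\ell(x)$, which proves the inequality when $T$ is tangentially stationary at $x$.

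*Step 2: $T$ is not tangentially stationary at $x$.* There are $y_k\in K_\eta(x)\setminus\{x\}$ and $t_k\in T(y_k)\setminus T(x)$ such that, along a subsequence,
$$y_k\to x,\qquad u_k=\frac{y_k-x}{|y_k-x|}\to u\in V,\qquad t_k\to t\in T(x).$$
Let $\mu_k(L)$ be the first coordinate of $L(t_k)u_k-L(t)u$. These functionals on $W_1$ tend to zero pointwise. Since $t_k\ne t$, we have $\|\mu_k\|\ge1$.

For $L\in\Sigma$, (5) and the inclusion $C\subset\mathbb R^m_+$ give $\mu_k(L)\ge-\varepsilon_k$, where
$$\varepsilon_k=\left|\frac{f(x,t_k,y_k)}{|y_k-x|}-f'(x,t)u\right|\to0.$$
Suppose that $w+\rho\mathbb B\subset\Sigma+J\mathbb B^j$ with $\rho>0$. Taking the infimum of $\mu_k$ over the ball yields
$$\mu_k(w)-\rho\ge-\varepsilon_k-\|\mu_k\circ J\|.$$
All terms other than $\rho$ tend to zero, a contradiction. Hence $\operatorname{codim}\Sigma=\infty$.

*Step 3: equality.* We may assume $\kappa_1(x)<\infty$. Let $f=0$ and let $\eta$ satisfy (3). The closed subspace
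$$W_0=\{L\in W_1:L(t)|_V=0\ \ \forall t\in T(x)\}$$
has codimension $m\kappa_1(x)$. Let $L\in W_0$, $y\in K_\eta(x)$, $t\in T(y)$ and $v=y-x$. By (3), either $t\in T(x)$ or $d(v,V)\ge\eta|v|$. In both cases, with $a$ as in (2),
$$|L(t)v|\le\eta^{-1}\|L\|\,d(v,V)\le\eta^{-1}\|L\|\langle a,v\rangle.$$
Therefore $\langle a,v\rangle e+L(t)v\in C$ if $\|L\|\le\beta\eta$. So $\Sigma$ contains a translate of a ball of $W_0$, and $\operatorname{codim}\Sigma\le m\kappa_1(x)$. □

To pass from single points to the whole of $G_i$, we need a general position statement.

**Proposition 1.** *Let $G$ be compact metric, $W$ a separable Banach space, and $\Sigma:G\rightrightarrows W$ a mapping with closed graph and nonempty convex values. Let $r\ge0$ be an integer, and put*
$$P_j=\{z:\operatorname{codim}\Sigma(z)\le j\},\qquad Z(F)=\{z:F(z)\in\Sigma(z)\}\quad(F\in\mathcal C(G,W)).$$

(i) *Each $P_j$ is $\sigma$-compact.*

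(ii) *If $\dim P_j\ge j+r$ for some $j$, then $Z$ is $r$-persistent.*

(iii) *If $\dim G<\infty$ and $\dim P_j<j+r$ for all $j$, then $Z$ is not $r$-persistent.*

**Proof.** (i) For $w\in W$, linear $J:\mathbb R^j\to W$ and $\rho>0$, the set
$$Q(w,J,\rho)=\{z:w+\rho\mathbb B\subset\Sigma(z)+J\mathbb B^j\}$$
is closed, and $P_j$ is the union of these sets. Suppose that $z\in Q(w,J,3\rho)$, $\|w'-w\|\le\rho$ and $\|J'-J\|\le\rho$. Then
$$w'+2\rho\mathbb B\subset\Sigma(z)+J'\mathbb B^j+\rho\mathbb B.$$
Since $\Sigma(z)+J'\mathbb B^j$ is closed and convex, a comparison of support functions gives $z\in Q(w',J',\rho)$. By separability, countably many of the sets $Q$ cover $P_j$.

For (ii) and (iii), replacing $\Sigma$ by $\Sigma\times\{0\}\subset W\times\mathbb R^r$ and using (4), we may assume $r=0$.

(ii) By Lemma 2.2(i), some $Q=Q(w,J,\rho)$ has $\dim Q\ge j$. Rescaling and extending a map with a stable zero, we obtain $\phi\in\mathcal C(G,\mathbb R^j)$ which agrees somewhere on $Q$ with each continuous map $Q\to\mathbb B^j$.

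Put $F_0=w-J\phi$ and let $\|F-F_0\|<\rho$. Then $F(z)+J\phi(z)\in w+\rho\mathbb B$, so
$$\Psi(z)=\{u\in\mathbb B^j:F(z)+J\phi(z)-Ju\in\Sigma(z)\}$$
is nonempty for $z\in Q$. The mapping $\Psi$ has convex values and closed graph. By Lemma 2.2(iv), the graphs of $\phi|_Q$ and $\Psi$ are at distance zero. Being compact, they meet. If $\phi(z)\in\Psi(z)$, then $z\in Z(F)$.

(iii) Fix an integer $\nu>\dim G$. We first construct $\sigma$-compact sets $\emptyset=M_0\subset\dots\subset M_\nu=G$ such that
$$P_j\subset M_j,\qquad\dim M_j\le j-1,\qquad\dim(M_{j+1}\setminus M_j)\le0.$$
Given $M_{j+1}$, take a countable base of it whose members have relative boundaries of dimension at most $j-1$. Let $M_j$ be the union of these boundaries and $P_j$. Part (i) and Lemma 2.2(i),(ii) give the required properties.

Fix $F\in\mathcal C(G,W)$ and $\varepsilon>0$. We construct finite indexed families $\mathcal U_0,\dots,\mathcal U_{\nu-1}$, each consisting of pairwise disjoint open sets, and a point $w_U\in W$ for each member $U$. Call a collection $\sigma$ of members *admissible at $z$* if it contains at most one member of each family and $z\in\overline U$ for all $U\in\sigma$. Put $\Delta_\sigma=\operatorname{conv}\{w_U:U\in\sigma\}$. We require:

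- (a) $\|w_U-F(z)\|<\varepsilon$ for $z\in U$;
- (b) $\Delta_\sigma\cap\Sigma(z)=\emptyset$ whenever $\sigma$ is admissible at $z$;
- (c) the compact set $R_j$ of points not covered by $\mathcal U_0,\dots,\mathcal U_{j-1}$ misses $M_j$.

Suppose that the first $j$ families have been constructed; for $j=0$ nothing is required. Let $z\in R_j$. By (c), $\operatorname{codim}\Sigma(z)>j$. Let $\sigma$, possibly empty, be admissible at $z$. Choose $b\in\Sigma(z)$ and put $Y=\operatorname{span}\{w_U-b:U\in\sigma\}$, so that $\dim Y\le j$.

If $\operatorname{conv}(\Delta_\sigma\cup\{w\})$ meets $\Sigma(z)$, then by (b) the point $w$ has positive weight in the corresponding convex combination. Since $\Sigma(z)-b+Y$ is convex and contains $0$,
$$w-b\in\bigcup_{k\ge1}k\,(\Sigma(z)-b+Y).$$
This set is meagre, and there are only finitely many $\sigma$. So we can choose $w_z$ with $\|w_z-F(z)\|<\varepsilon$ such that all the compact sets $\operatorname{conv}(\Delta_\sigma\cup\{w_z\})$ miss $\Sigma(z)$.

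By the closedness of the graph and Lemma 2.2(ii), $z$ has an open neighborhood $O_z$ with the following properties:

- these compact sets miss $\Sigma(z')$, and $\|w_z-F(z')\|<\varepsilon$, for all $z'\in\overline{O_z}$;
- $\overline{O_z}$ misses $\overline U$ for every earlier member $U$ with $z\notin\overline U$;
- $\partial O_z$ misses $M_{j+1}\setminus M_j$.

Cover $R_j$ by $O_{z_1},\dots,O_{z_q}$. Let $\mathcal U_j$ consist of the sets $U_l=O_{z_l}\setminus\bigcup_{l'<l}\overline{O_{z_{l'}}}$, with $w_{U_l}=w_{z_l}$. Property (a) is clear. If an admissible collection contains $U_l$, its other members form a collection admissible at $z_l$; this gives (b). Finally, $R_{j+1}\subset R_j\cap\bigcup_l\partial O_{z_l}$, which gives (c).

Since $R_\nu=\emptyset$, the members cover $G$. Take a subordinate partition of unity $(\chi_U)$ and put $\widetilde F=\sum\chi_Uw_U$. By (a), $\|\widetilde F-F\|<\varepsilon$. By (b), $Z(\widetilde F)=\emptyset$. □

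**Remark 1.** Part (iii) is a variant of the avoidance theorems in [7, 12], and the successive coning follows the idea of [16]. The hypotheses in [7, 12] compare the dimension of the whole domain with the smallest codimension. That comparison already fails for two criteria on a planar disc, so we have included a proof that treats the sets $P_j$ separately.

## 4. Stable solvability and Hausdorff continuity of solution mappings

We begin with the dimension formula.

**Theorem 4.1.** *Under the assumptions of Sect. 2, the following hold for $i=1,2$.*

(i) *$\dim\Omega_i(f)\le\delta_i$ for all $f$ in a dense $G_\delta$ subset of $\mathcal F$. If $\delta_i=-1$, then (QEPᵢ) has no solution for all $f$ in an open dense set.*

(ii) *For every integer $r$ with $0\le r\le\delta_i$, there is a nonempty open subset of $\mathcal F$ on which $\dim\Omega_i(f)\ge r$.*

**Proof.** An element of $\mathcal C(G_i,W_i)$ is a continuous $\mathcal L$-valued function on $E\times B$ if $i=1$, and on $G_2$ if $i=2$. Whenever needed, we extend it to $A\times B$ without increasing its norm.

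(i) We may assume $\delta_i<\infty$. Then $\dim G_i<\infty$, because $G_1\subset\mathbb R^n$ and $G_2=\{\kappa_2\le n\}$. Put $r=\delta_i+1$. By Lemma 2.4, it suffices to show that $\Omega_i$ is not $r$-persistent.

Suppose that $\mathcal H_r(\Omega_i)$ contains a product $\mathcal O\times\mathcal B$ of nonempty open sets. Choose $f\in\mathcal O\cap\mathcal F^1$, and use the notation of Proposition 1 for $\Sigma=\Sigma_i^{f,\infty}$. For all small $F\in\mathcal C(G_i,W_i)$, the function
$$f_F(x,t,y)=f(x,t,y)+F(x,t)(y-x)$$
lies in $\mathcal O$, and $\Omega_i(f_F)=Z(F)$. Hence $Z$ is $r$-persistent.

On the other hand, Theorem 3.2 gives $P_j\subset\{\kappa_i\le\lfloor j/m\rfloor\}$. Thus
$$\dim P_j\le\delta_i+m\lfloor j/m\rfloor<j+r\qquad\text{for all }j,$$
contrary to Proposition 1(iii). The openness asserted for $\delta_i=-1$ follows from Lemma 2.1(i).

(ii) Choose $j$ with $\dim\{\kappa_i\le j\}\ge mj+r$. By Theorem 3.2,
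$$\{\kappa_i\le j\}=\bigcup_{k\ge1}\{z:\operatorname{codim}\Sigma_i^{0,1/k}(z)\le mj\}.$$
The sets on the right are $\sigma$-compact. So one of them, corresponding to $\eta=1/k$, has dimension at least $mj+r$.

Apply Proposition 1(ii) to $\Sigma=\Sigma_i^{0,\eta}$. There are $F_0$, $\rho>0$ and a nonempty open set $\mathcal B\subset\mathcal C(G_i,\mathbb R^r)$ such that
$$0\in\phi(Z(F))\qquad\text{whenever }\|F-F_0\|<\rho\text{ and }\phi\in\mathcal B.\tag{6}$$
Choose $c$ with $\beta c\ge\|F_0\|/\eta+1/\eta^2$, and then $s\in(0,1)$ with $\sqrt m\,(c+1)s<\rho$. Define
$$f_0(x,t,y)=F_0(x,t)(y-x)+c|y-x|^2e.$$
Let $\mathcal O$ be the open set of those $f\in\mathcal F$ with $|f-f_0|<s^2$ on $A\times B\times(A+\mathbb B)$. It contains $f_0$.

Let $f\in\mathcal O\cap\mathcal F^1$. For each unit vector $u$, (1) gives the coordinatewise inequalities
$$sf'(x,t)u\le f(x,t,x+su)\le sF_0(x,t)u+(c+1)s^2e.$$
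Applying them to $u$ and $-u$, we obtain $\|f'-F_0\|<\rho$.

We claim that $Z(f')\subset\Omega_i(f)$. Take a point of $Z(f')$, with $x$-component $x$, and a test point $y\in K(x)$. If $|y-x|<\eta$, the required inclusion follows from the definition of $\Sigma$ and (1). If $|y-x|\ge\eta$, then for every $t\in B$,
$$\big|f(x,t,y)-c|y-x|^2e\big|\le\|F_0\||y-x|+1\le\beta c|y-x|^2,$$
so $f(x,t,y)\in C$. This proves the claim.

By (6), $\mathcal H_r(\Omega_i)$ contains $(\mathcal O\cap\mathcal F^1)\times\mathcal B$. Being closed, it contains $\mathcal O\times\mathcal B$. Lemma 2.4 completes the proof. □

We now answer the question of the Introduction. Call $f_0$ *unconditionally stable* for (QEPᵢ) if it is solvable and $(H_i)$ holds along every family through $f_0$. By Lemma 2.1, this means that along every such family the solution sets are nonempty near $\gamma_0$ and Hausdorff continuous at $\gamma_0$.

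**Theorem 4.2.** *Under the assumptions of Sect. 2, the following are equivalent:*

(a) *$\delta_i\ge0$, that is, $\dim\{\kappa_i\le j\}\ge mj$ for some integer $j\ge0$;*

(b) *the set of functions solvable for (QEPᵢ) has nonempty interior $\mathcal R_i$ in $\mathcal F$;*

(c) *some $f_0\in\mathcal F$ is unconditionally stable for (QEPᵢ).*

*In this case, the unconditionally stable functions form a residual subset of $\mathcal R_i$.*

*If instead $\delta_i=-1$ and $f_0$ is solvable, then $(H_i)$ holds along every family of solvable functions through $f_0$ if and only if $S_i(f_0)$ is a singleton.*

**Proof.** Theorem 4.1 gives (a)⇔(b). Taking $\Gamma=\mathcal F$ in Lemma 2.1(ii), we see that a solvable $f_0$ is unconditionally stable exactly when $S_i$ is lower semicontinuous at $f_0$. This forces $f_0\in\mathcal R_i$. Conversely, Lemma 2.2(v) gives lower semicontinuity on a residual subset of the completely metrizable space $\mathcal R_i$.

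Now let $\delta_i=-1$. If $S_i(f_0)$ is a singleton, upper semicontinuity implies lower semicontinuity along every family of solvable functions.

Suppose that $S_i(f_0)$ contains distinct points $x_0$ and $x_1$. By Theorem 4.1(i), there are unsolvable $f_k\to f_0$. Choose a continuous $\chi:A\to[0,1]$ equal to $1$ at $x_0$ and to $0$ near $x_1$. The functions
$$\widetilde f_k=\chi(x)f_0+(1-\chi(x))f_k\in\mathcal F$$
tend to $f_0$. Whether $x\in S_i(f)$ depends only on $f(x,\cdot,\cdot)$. Hence each $S_i(\widetilde f_k)$ contains $x_0$ and misses a fixed neighborhood of $x_1$. So $(H_i)$ fails along this family, indexed by $\{0\}\cup\{1/k:k\ge1\}$. □

The next example shows that one additional criterion can turn universal solvability into generic unsolvability, at any prescribed number of criteria.

**Example 4.1.** Fix $k\ge1$ and let $B$ be a point, so that (QEP₁) and (QEP₂) coincide. Identify $\mathbb R^n$ with the Euclidean space of pairs $x=(P,v)$, where $P$ is a symmetric matrix of order $k+1$ with the Frobenius norm and $v\in\mathbb R^{k+1}$. Let $A=2\mathbb B$. For unit $u\in\mathbb R^{k+1}$, put $x_u=(uu^\top,0)$. These points form a $k$-dimensional projective space $R$. Define
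$$\overline P=\frac{P}{\max\{1,|P|\}},\qquad\theta(x)=\min\{1,d(x,R)\},$$
$$K(x)=(1-\theta(x))\{(\overline P,\overline Pw):|w|\le1\}+\theta(x)A.$$
This mapping satisfies our assumptions. The set $K(x_u)$ is a segment with midpoint $x_u$ and direction $(0,u)$, so $\ell=1$ on $R$. Off $R$, the set $K(x)$ is a union of balls of positive radius, so $\ell\ge n-1$ on $E\setminus R$.

If $m>k$, then $k<m$ and $n<m(n-1)$. Hence $\delta_i=-1$, and an open dense set of problems is unsolvable.

If $m\le k$, then *every* $f\in\mathcal F$ is solvable. Indeed, for $f\in\mathcal F^1$, the map $u\mapsto f'(x_u,t)(0,u)$ from the $k$-sphere to $\mathbb R^m$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $u$, and (1) shows that $x_u$ is a solution. Lemma 2.1(i),(iii) extend the conclusion to $\mathcal F$.

**Remark 2.** (a) The criterion in [2] tests a given family and involves its solution sets. Condition (a) of Theorem 4.2 involves only $K$, $T$ and $m$. In particular, the shape of $C$ is irrelevant, although $C$ may be defined by infinitely many linear inequalities.

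(b) Some restriction on the perturbations is needed to make the question nontrivial. Subtracting $\varepsilon|y-x|^{1/2}e$ from $f\in\mathcal F^1$ destroys every solution with $K(x)\ne\{x\}$.

(c) Only $f$ is perturbed here. The instability for $\delta_i=-1$ remains if $K$ and $T$ may also vary, but we make no such claim for the positive assertions.

## 5. Applications

For a constant constraint mapping, the condition reduces to the existence of a vertex.

**Corollary 1.** *Let $A$ be convex, $K\equiv A$ and $m\ge2$. Then (QEP₁) admits an unconditionally stable function if and only if $A$ has a vertex. The same holds for (QEP₂) if $T$ is single-valued.*

**Proof.** By a theorem of Anderson and Klee [1] (see also [14, Sect. 2.2]), $\{\ell\le j\}$ is covered by countably many compact sets of finite $j$-dimensional Hausdorff measure. Hence $\dim\{\ell\le j\}\le j$ by [8, Ch. VII]. In the cases considered, $G_i$ is identified with $A$, $\kappa_i\ge\ell$, and $\{\kappa_i=0\}=\{\ell=0\}$. So condition (a) of Theorem 4.2 can hold only with $j=0$, where it says that a vertex exists. □

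Next, for an operator $F\in\mathcal C(A,\mathcal L)$, consider the strong vector quasivariational inequalities of the Minty and Stampacchia types.

**(MQVI)** Find $x\in K(x)$ with $F(y)(y-x)\in C$ for all $y\in K(x)$.

**(SQVI)** Find $x\in K(x)$ with $F(x)(y-x)\in C$ for all $y\in K(x)$.

Now only the operator may be perturbed, so Theorem 4.1 does not apply directly. Nevertheless, both problems admit an exact answer.

**Theorem 5.1.** *Let $A$, $K$ and $C$ be as in Sect. 2, and put*
$$\delta=\max_{0\le j\le n}\big(\dim\{x\in E:\ell(x)\le j\}-mj\big).$$

(i) *The solution set of (SQVI) has dimension at most $\delta$ on a dense $G_\delta$ subset of $\mathcal C(A,\mathcal L)$, and at least $\delta$ on a nonempty open subset. In particular, (SQVI) is solvable on a nonempty open set of operators if and only if $\delta\ge0$.*

(ii) *For every $m\ge1$, (MQVI) is solvable on a nonempty open set of operators if and only if some $x\in E$ is a vertex of $K(x)$.*

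**Proof.** (i) Let $\Sigma(x)=\{L\in\mathcal L:L(K(x)-x)\subset C\}$ for $x\in E$. This set equals $\Sigma_2^{0,\eta}(x,t)$ for every $\eta$, so it has codimension $m\ell(x)$ by Theorem 3.2. The solution set is $Z(F|_E)$, and restriction to $E$ is a continuous open surjection. Proposition 1 and Lemma 2.4 give the assertions.

(ii) If $x$ is a vertex of $K(x)$, take $a$ as in (2). Then $x$ solves (MQVI) for every $F$ within distance $\beta$ of the constant operator $ea^\top$.

Suppose now that $\ell\ge1$ on $E$. Fix $F$ and $\varepsilon>0$, and let $F_1$ be the first row of $F$. For $x\in E$, the tangent cone contains a line. Hence some $y\in K(x)\setminus\{x\}$ satisfies $\langle F_1(x),y-x\rangle<\varepsilon|y-x|$.

By lower semicontinuity of $K$, compactness of $E$ and uniform continuity of $F_1$, there is $\eta>0$ with the following property. For each $x\in E$, some unit vector $u$ satisfies
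$$x+su\in K(x),\qquad\langle F_1(x+su),u\rangle<2\varepsilon\qquad(0\le s\le\eta).\tag{7}$$
Put $\tau=1/(6n)$, $\omega_l=\eta^{-1}(4\pi/\tau)^l$ for $0\le l\le n$, and
$$\Delta(y)=(\sin\omega_1y_1,\dots,\sin\omega_ny_n).$$

Given $x$ and $u$ as in (7), we choose intervals $[0,\eta]=I_0\supset I_1\supset\dots\supset I_n$, with $I_l$ of length $1/\omega_l$. If $|u_l|<\tau$, any subinterval of this length will do. If $|u_l|\ge\tau$, the function $s\mapsto u_l\sin\omega_l(x_l+su_l)$ runs through at least two periods on $I_{l-1}$. It is at most $-|u_l|/2$ on intervals one third of a period long, and this length exceeds $1/\omega_l$. We take $I_l$ inside such an interval.

For $s\in I_n\setminus\{0\}$ and $y=x+su$, it follows that
$$\langle\Delta(y),u\rangle\le-\frac12\sum_{l=1}^n|u_l|+\frac32n\tau\le-\frac14.$$
Let $\widetilde F$ be obtained from $F$ by replacing its first row with $F_1+8\varepsilon\Delta$. By (7), the first coordinate of $\widetilde F(y)(y-x)$ is negative. Thus no $x\in E$ solves (MQVI) for $\widetilde F$, while $\|\widetilde F-F\|\le8\sqrt n\,\varepsilon$. □

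**Remark 3.** For the constraint mapping of Example 4.1 and $m\le k$, (SQVI) is solvable for every continuous operator. Since $\ell\ge1$ there, (MQVI) is unsolvable for an open dense set of operators.
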